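\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qg}{\textsc{QueuedGreedy}}
\newcommand{\prs}{\textsc{PricedSampling}}

\begin{document}

\title{Sharper Deterministic and Randomized Bounds for Bounded Delay Scheduling with Packet Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frame of real-time video travels as several packets, and is useful only if all of them are delivered on time. Markovitch and Scalosub modeled this as an online scheduling problem in which frames have $k\ge2$ packets, every packet may wait $d\ge k$ slots, and at most $b$ packets arrive per slot. They determined the deterministic competitive ratio up to a factor of roughly $2(1+1/b)^{k}$, and asked how well randomized algorithms can do.

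We show that the deterministic competitive ratio is exactly $b^{k-1}$ for every $b\ge3$. We then give a randomized algorithm that is not told $b$ and is $O(\sqrt{b\log\min\{b,k\}})$-competitive against an oblivious adversary, provided that $d\ge(1+\varepsilon)k$ for a fixed $\varepsilon>0$. For the remaining values $d\ge k$ it loses a further factor polynomial in $k$. This bound, including the logarithm, is the best possible for algorithms that are not told $b$: each of them has ratio $\Omega(\sqrt{b\log\min\{b,k\}})$ at some $b$ in every range $[B^{2/3},B]$ with $B\ge64$.
\end{abstract}

\section{Introduction}

Live video is produced in frames that are too large for a single packet. A late packet is of no more use to the receiver than a lost one, and one missing packet can spoil its whole frame. The scheduler of a congested link should therefore concentrate its losses on few frames. This is hard to do online, because the scheduler must invest in a frame before it knows what competition the rest of that frame will meet.

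Markovitch and Scalosub~\cite{MS} showed that a deterministic scheduler pays for this with a competitive ratio exponential in the frame size. An adversary watches which frames receive service and makes exactly those frames collide. In this work we find the exact value of this ratio, and we show how much of it disappears when the scheduler can hide its choices by randomization. Like the algorithms of~\cite{MS}, ours need no advance information on how bursty the traffic is.

\subsection{System Model}

We study the \emph{$d$-uniform bounded-delay goodput problem} of~\cite{MS}. Time is slotted. The input is a finite set of \emph{frames}, each with $k\ge2$ packets that arrive in order, possibly several in one slot. Every packet identifies its frame. A packet $p$ that arrives in slot $a(p)$ can be delivered in any of the slots $a(p),\dots,a(p)+d$, and is \emph{pending} until it is delivered or this window ends. As in~\cite{MS}, we assume $d\ge k$ throughout. In each slot at most $b$ packets arrive, where $b\ge2$ is the \emph{burst size}, and then at most one packet is delivered.

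A frame is \emph{successful} if all its packets are delivered, and the \emph{goodput} is the number of successful frames.\footnote{In~\cite{MS}, packets of frames that can no longer succeed may be discarded automatically. This affects nothing below, since an algorithm can idle when it would have delivered such a packet.} A set of frames is \emph{feasible} if some schedule makes all of them successful.

An online algorithm is \emph{$c$-competitive at $b$} if, on every input with burst size at most $b$, its expected goodput is at least $1/c$ times the optimum. The input does not depend on the algorithm's random choices; that is, the adversary is oblivious. Algorithms know $k$ and $d$. An algorithm is \emph{burst-agnostic} if it is not given $b$.

\subsection{Our Contribution}

The main theorem of~\cite{MS} is a deterministic lower bound of $\Omega(b^{k-1})$, stated for $b\ge2d$. It is accompanied by a greedy algorithm whose analysis gives the bound $2\sum_{\ell=1}^{k}(1+b)^{\ell-1}$. This exceeds $b^{k-1}$ by a factor of at least $2(1+1/b)^{k-1}$, which is constant for $k=O(b)$ and grows exponentially with $k/b$. We close the gap: for all $b\ge3$ and $d\ge k\ge2$, the deterministic competitive ratio is \emph{exactly} $b^{k-1}$ (Theorems~\ref{thm:detlb} and~\ref{thm:detub}). The main step is a new algorithm and its analysis.

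We then answer the question on randomization raised in~\cite{MS}. For $d\ge(1+\varepsilon)k$ with $\varepsilon>0$ fixed, we give a burst-agnostic algorithm whose ratio at every $b$ is
\[
O\Bigl(\sqrt{b\log\min\{b,k\}}\Bigr)
\]
(Theorem~\ref{thm:randub}). For arbitrary $d\ge k$ the bound grows by a factor of $O(k^{7/2})$, so the dependence on $k$ is never exponential.

We also prove a matching lower bound. For all $d\ge k\ge2$ and $B\ge64$, every burst-agnostic algorithm has ratio $\Omega(\sqrt{b\log\min\{b,k\}})$ at some $b\in[B^{2/3},B]$ (Theorem~\ref{thm:randlb}). Section~\ref{sec:further} explains why $b$ must be allowed to vary here, and treats token-bucket traffic.

\subsection{Previous Work}

Kesselman, Patt-Shamir and Scalosub~\cite{KPS} introduced packet dependencies into the competitive analysis of bounded FIFO buffers. Later work in that model bounds the number of streams~\cite{SML} or requires frames to keep their relative order. Under the latter restriction, Kawahara, Kobayashi and Miyazaki~\cite{KKM} obtained the ratio $\Theta(k)$ for buffers of size at least $2k$. We make neither restriction.

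The closest randomized results concern links without a buffer. Emek et al.~\cite{EHM} formulated this case as online set packing. They showed that giving each frame a random priority is $k\sqrt b$-competitive, and proved a nearly matching lower bound in that model. Mansour, Patt-Shamir and Rawitz~\cite{MPR} considered redundancy and the effect of buffers. Fraigniaud et al.~\cite{FHP} treated packing constraints that arrive online, with a ratio proportional to the largest column sum times the square root of the overload. A square root in $b$ is thus to be expected. What is new here is the dependence on the frame size, which drops from linear to $\sqrt{\log\min\{b,k\}}$, and the proof that this factor is necessary when $b$ is unknown.

Several of our tools are borrowed. The preference for frames close to completion and the outline of the deterministic lower bound come from~\cite{MS}. Drawing one random number per frame comes from~\cite{EHM}. Rates inversely proportional to a sum of prices are those of proportional fairness~\cite{KMT}, and we raise the prices in the manner of online primal-dual algorithms~\cite{BN}. Our rounding adapts sampling with alteration~\cite{BKNS}, in the form used by Chekuri, Quanrud and Torres~\cite{CQT}, where smaller items take precedence.

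\section{The Offline Settings}

We need one standard fact about offline schedules. Fix a total \emph{arrival order} on the packets that respects arrival times and the order within each frame.

\begin{lemma}\label{lem:fifo}
A set of packets can be delivered on time if and only if, for every $\ell$, at most $\ell+d$ of them arrive in any $\ell$ consecutive slots. In that case, serving them in arrival order without needless idling meets all deadlines.
\end{lemma}

\begin{IEEEproof}
Packets that arrive within $\ell$ consecutive slots have only $\ell+d$ slots available, so the condition is necessary. Conversely, serve the packets in arrival order and suppose that $p$ is late. Let $t\le a(p)$ be the last slot that begins with an empty queue. Then $p$ and the packets served in slots $t,\dots,a(p)+d$ all arrived during $[t,a(p)]$, which violates the condition.
\end{IEEEproof}

\section{The Online Settings}

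\subsection{Lower Bounds}

We first remove the hypothesis $b\ge2d$ from the lower bound of~\cite{MS}. The construction is essentially theirs, with a more careful choice of the adversary's frames. A slot without arrivals is called \emph{silent}.

\begin{theorem}\label{thm:detlb}
For all $b\ge2$ and $d\ge k\ge2$, every deterministic algorithm has competitive ratio at least $b^{k-1}$, even if it knows $b$.
\end{theorem}

\begin{IEEEproof}
The input has $k$ stages, each followed by $d$ silent slots. In stage 1, the first packets of $b$ new frames arrive in each of the slots $1,\dots,T$. In stage $i\ge2$, the frames whose first $i-1$ packets were delivered release their $i$-th packets, $b$ per slot. Afterwards all outstanding packets arrive, one per slot.

If the algorithm delivers $n_i$ packets of stage $i$, then $n_1\le T+d$ and $n_i\le n_{i-1}/b+d+1$. Its goodput is therefore at most $T/b^{k-1}+2(d+1)$.

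Any $\ell$ consecutive slots of stage 1 contain at least $b\ell-(\ell+d)\ge\ell-d$ arrivals that the algorithm does not deliver. Feed these packets to a FIFO queue of capacity $d+1$ that rejects arrivals when full, and let $O$ be the set of frames it accepts. This set is feasible, since all its other packets arrive one per slot at the end.

Suppose that this queue is idle in a slot $t\le T$. If it has overflowed before, let $t-\ell$ be the last slot in which it did. That slot left $d$ packets behind, and at least $\ell-d$ more arrived by slot $t$. All of them would have been served in $\ell-1$ slots, which is impossible. Hence there was no overflow, and at least $t-d$ packets were served by slot $t$. So at most $d$ of the first $T$ slots are idle, and $|O|\ge T-d$. Letting $T\to\infty$ completes the proof.
\end{IEEEproof}

Against a randomized algorithm we hide $L$ feasible sets of different densities in the same traffic. A burst-agnostic algorithm has to protect all of them, and the traffic makes them compete for the link.

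\begin{lemma}\label{lem:randlb}
Let $L\ge1$ and $g$ be integers with $2^L\le\min\{k,g\}$. For $s=1,\dots,L$ put $g_s=2^{s-1}g$ and $b_s=Lg_s^2$. For every burst-agnostic randomized algorithm there is an $s$ such that its ratio at $b_s$ is at least $\sqrt{Lb_s}/10$.
\end{lemma}

\begin{IEEEproof}
Let $N$ be a multiple of $2g_L$ with $T=N/g\ge d$. There are $L$ \emph{populations}, each consisting of $N$ frames in positions $1,\dots,N$. For every $s$, cut each population into \emph{$s$-groups} of $2g_s$ consecutive positions. Initially no frame is \emph{frozen}.

\emph{The common prefix.} There are rounds $2,\dots,2L$, each made of $T$ slots followed by $d$ silent slots. Population $i\in\{1,\dots,L\}$ takes part in rounds $i+1,\dots,i+L$, and has \emph{scale} $s$ in round $i+s$. Thus the populations in a round have distinct scales.

At scale $s$, the positions of the population are scanned cyclically, $g_s$ per slot, which makes $2^{s-1}$ full passes. Whenever an unfrozen frame is visited, it releases its next packet. When the round is over, one unfrozen frame in each $s$-group of the population is chosen uniformly at random and frozen. Just before this choice the group has $\sum_{s'<s}2^{s-s'}<2^s\le g_s$ frozen frames. So each unfrozen frame is chosen with probability at most $1/g_s$.

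Let $O_s$ be the set of frames frozen at scale $s$, over all populations. Then $|O_s|=LN/(2g_s)$.

\emph{The endings.} In the input $\sigma_s$, the prefix is followed by one packet of every frame outside $O_s$, at the rate of $b_s$ per slot. After $d$ silent slots, all outstanding packets arrive, one per slot. Before this last phase a frame releases at most $\sum_{s'}2^{s'-1}+1=2^L\le k$ packets, so $\sigma_s$ is well defined. Bursts in the prefix have size less than $2^Lg\le g^2$, so $\sigma_s$ has burst size at most $b_s$.

\emph{The set $O_s$ is feasible in $\sigma_s$.} Consider $\ell$ consecutive slots of a round. A population of scale $s'>s$ releases no packet of $O_s$. The scan of a population of scale $s'\le s$ traverses at most $\ell g_{s'}/(2g_s)$ whole $s$-groups and two partial ones, and each $s$-group contains one frame of $O_s$. So the number of arrivals from $O_s$ is at most
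\[
\sum_{s'\le s}\bigl(\ell\,2^{s'-s-1}+2\bigr)\le\ell+2L\le\ell+d,
\]
as $2L\le2^L\le k\le d$. By Lemma~\ref{lem:fifo}, the packets of $O_s$ in a round can be delivered within that round. Its remaining packets arrive one per slot.

\emph{The algorithm's goodput.} Let $Y_{i,s}$ count the frames of population $i$ that are unfrozen during round $i+s$ and have all their $2^{s-1}$ packets of that round delivered. Counting slots gives
\[
\sum_{s=1}^L2^{s-1}\sum_{i=1}^LY_{i,s}\le(2L-1)(T+d)\le4LT.
\]
The algorithm is burst-agnostic, so the distribution of these variables does not depend on the ending. We may therefore fix $s$ with $\sum_i\E Y_{i,s}\le4T/2^{s-1}=4N/g_s$, and use $\sigma_s$.

Freezing takes place after all deadlines of the round have passed. Hence the expected number of successful frames in $O_s$ is at most $4N/g_s^2$. Outside $O_s$, at most $\lceil LN/b_s\rceil+d$ frames survive the first phase of the ending. The freezing is independent of the algorithm's random choices, so for some fixed outcome of it the expected goodput is at most $5N/g_s^2+d+1$.

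One value of $s$ is selected for infinitely many $N$. Letting $N\to\infty$ along these values and comparing with $|O_s|$, we get a ratio of at least $Lg_s/10=\sqrt{Lb_s}/10$.
\end{IEEEproof}

\begin{theorem}\label{thm:randlb}
Let $d\ge k\ge2$ and $B\ge64$. For every burst-agnostic randomized algorithm there is a $b\in[B^{2/3},B]$ at which its competitive ratio is at least $\frac1{35}\sqrt{b\log_2\min\{b,k\}}$.
\end{theorem}

\begin{IEEEproof}
Take
\[
L=\bigl\lfloor\log_2\min\{k,B^{1/6}\}\bigr\rfloor,\qquad
g=\Bigl\lfloor\sqrt{B/(L4^{L-1})}\Bigr\rfloor .
\]
Then $L\ge1$, and $B\ge64^L\ge L4^{L-1}4^L$ gives $g\ge2^L$. So Lemma~\ref{lem:randlb} applies. We have $b_L\le B$ and $b_1=Lg^2\ge B/4^L\ge B^{2/3}$. Finally, $L\ge\frac1{12}\log_2\min\{k,B\}$ and $10\sqrt{12}<35$.
\end{IEEEproof}

\subsection{The Queued Greedy Algorithm}

We now match Theorem~\ref{thm:detlb}. The \emph{level} $w(f)$ of a frame $f$ is the number of its packets delivered so far, and $f$ is \emph{started} if $w(f)\ge1$. An unstarted frame is \emph{viable} in slot $t$ if its first packet has arrived, and its packets that have arrived would all meet their deadlines if sent in order in slots $t,t+1,\dots$.

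\qg\ (Algorithm~\ref{alg:qg}) keeps the packets of started frames in a FIFO queue $Q$. It resolves overflows by \emph{abandoning} frames of least level, and it starts a frame only when $Q$ is empty.

\begin{algorithm}
\caption{\qg: slot $t$}\label{alg:qg}
\begin{algorithmic}[1]
\State append to $Q$ the arriving packets of frames that are started and not abandoned
\While{$|Q|>d+1$}
\State among the frames in $Q$ of least level, abandon the one nearest the head, and remove all its packets
\EndWhile
\If{$Q$ is not empty} \Comment{a \emph{queue slot}}
\State deliver the head of $Q$
\ElsIf{a viable frame exists} \Comment{a \emph{start slot}}
\State take the viable frame whose first packet is earliest in the arrival order, and deliver that packet
\State append its other pending packets to $Q$
\EndIf
\end{algorithmic}
\end{algorithm}

No packet expires in $Q$. For packets inserted in a start slot this follows from viability. Any other packet that stays in $Q$ is among the first $d+1$ in the slot of its arrival. Hence every started frame that is never abandoned is successful.

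Define the potential
\[
\Phi=\sum_{f\text{ started, not abandoned}}b^{\,w(f)-1},
\]
and let $G_t$ be its change in slot $t$. Each $G_t$ is an integer, and $\sum_tG_t$ equals $b^{k-1}$ times the goodput. In a start slot $G_t=1$. Let $\kappa_t$ be the number of frames abandoned in slot $t$.

\begin{lemma}\label{lem:slot}
If $\kappa_t>0$, then $t$ is a queue slot and ends with $|Q|\ge2$. In a queue slot $t$ that serves a frame of level $w$, measured before the delivery, the following hold.
\begin{enumerate}
\item[(a)] $G_t\ge b-1-\kappa_t\ge0$.
\item[(b)] If $w\ge2$ and the delivered packet was the head of $Q$ when the slot began, then $G_t\ge b-\kappa_t$.
\item[(c)] If $G_t=0$, then $\kappa_t=b-1$, and the first frame abandoned in slot $t$ is the one at the head of $Q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
An abandonment removes at most $k-1\le d-1$ packets from a queue of at least $d+2$. At least three remain, which proves the first statement.

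Every slot ends with $|Q|\le d$, and at most $b$ packets arrive in the next, so $\kappa_t\le b-1$. The served frame was in $Q$ during all abandonments of the slot, so the abandoned frames have level at most $w$. Now (a) follows from
\[
G_t=(b-1)b^{w-1}-\sum_{f\text{ abandoned in }t}b^{\,w(f)-1}.
\]
In case (b), the tie-breaking rule forces all abandoned frames to have level less than $w$. Thus $G_t\ge b^{w-2}\bigl((b-1)b-\kappa_t\bigr)\ge b-\kappa_t$.

If $G_t=0$, then exactly $b-1$ frames are abandoned and all have level $w$. So $w$ is the least level in $Q$. The frame at the head is either abandoned or served, so it too has level $w$, and the tie-breaking rule selects it first.
\end{IEEEproof}

Let $O$ be an optimal set of frames, scheduled in arrival order as in Lemma~\ref{lem:fifo}. Let $\tau(f)$ be the slot in which this schedule delivers the first packet of $f\in O$. A \emph{run} is a maximal interval of queue slots. A single queue slot may gain no potential, but a run always gains enough to pay for the frames that the optimum starts during it.

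\begin{lemma}\label{lem:run}
If $b\ge3$, then every run $I$ satisfies
\[
|\{f\in O:\tau(f)\in I\}|\le\sum_{t\in I}G_t .
\]
\end{lemma}

\begin{IEEEproof}
Let $I=[t_0,t_1]$. The claim is immediate if $G_t\ge1$ throughout $I$. Otherwise let $u$ be the last slot of $I$ with $G_u=0$, and let $Y$ be the number of first packets that arrive during $[t_0,u]$. The optimum delivers at most $d$ packets that arrived before $t_0$ in slot $t_0$ or later. Therefore
\begin{equation}\label{eq:optrun}
|\{f\in O:\tau(f)\in I\}|\le d+Y+(t_1-u).
\end{equation}

\emph{The slots after $u$.} Each of them gains at least 1. Let $v\ge u$ be the last slot of $I$ with an abandonment. It ends with $|Q|\ge2$, so $v+1$ and $v+2$ belong to $I$. By Lemma~\ref{lem:slot}(a), each of these two gains at least $b-1\ge2$. Hence
\begin{equation}\label{eq:tail}
\sum_{t=u+1}^{t_1}G_t\ge(t_1-u)+2 .
\end{equation}

\emph{The slots up to $u$.} Put $\ell=u-t_0+1$ and $\kappa=\sum_{t=t_0}^u\kappa_t$. Call the packets that are in $Q$ when slot $t_0$ begins \emph{carried}. If there are any, they belong to the single frame started in slot $t_0-1$, and they stay at the front of $Q$ until they leave it. Let $c$ of them be delivered before slot $u$.

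Consider the moment just before the last abandonment of slot $u$. By Lemma~\ref{lem:slot}(c) and $b-1\ge2$, no carried packet is left in $Q$. So $Q$ holds at least $d+2$ non-carried packets. At most $b\ell-Y$ non-carried packets have entered $Q$ in this run, because first packets never enter. Of these, $\ell-1-c$ have been delivered. At least $\kappa-2$ more have been removed, since at most one of the $\kappa-1$ earlier abandonments concerns the frame of the carried packets. Thus
\[
d+2\le(b\ell-Y)-(\ell-1-c)-(\kappa-2),
\]
that is, $(b-1)\ell-\kappa\ge d+Y-1-c$.

Lemma~\ref{lem:slot}(b) applies to every delivery of a carried packet except the first. Using part (a) for the other slots, we get
\[
\sum_{t=t_0}^{u}G_t\ge(b-1)\ell-\kappa+(c-1)\ge d+Y-2 .
\]
Adding~\eqref{eq:tail} and comparing with~\eqref{eq:optrun} proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:detub}
For $d\ge k\ge2$, the burst-agnostic algorithm \qg\ is $b^{k-1}$-competitive at every $b\ge3$.
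\end{theorem}

\begin{IEEEproof}
Map each $f\in O$ to a slot. If the algorithm starts $f$ no later than $\tau(f)$, call $f$ \emph{early} and map it to its start slot. Otherwise map it to $\tau(f)$. In the second case $f$ is viable in slot $\tau(f)$, because the optimum delivers its packets in order and on time from that slot onwards. So every image is a start slot or a queue slot.

The map is injective on early frames, and also on the other frames. Suppose that an early frame $f$ and a non-early frame $f'$ have the same image $t$. Then $\tau(f')=t\le\tau(f)$, so the first packet of $f'$ precedes that of $f$ in the arrival order. Since $f'$ is viable in slot $t$, the algorithm would not have started $f$. Hence the map is injective.

Each start slot thus receives at most one frame, and it gains 1. A frame mapped to a queue slot is mapped to $\tau(f)$, so Lemma~\ref{lem:run} accounts for it. Altogether $|O|\le\sum_tG_t$, which is $b^{k-1}$ times the goodput.
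\end{IEEEproof}

\subsection{The Priced Sampling Algorithm}

Our randomized algorithm charges every frame for the congestion it takes part in, and keeps it with a probability that falls as its total price rises. Set
\[
D=\Bigl\lfloor\frac{d+3-k}{2}\Bigr\rfloor,\quad
M=2\Bigl\lfloor\frac dD\Bigr\rfloor+1,\quad
\gamma=\frac1{16M^3}.
\]
Then $1\le D\le d$ and $k\le D+d\le MD$. Also $M\le1+4d/(d+2-k)$. So $M\le2k+1$ always, and $M\le5+4/\varepsilon$ if $d\ge(1+\varepsilon)k$.

Divide time into \emph{blocks} of $D$ slots, and let $c_{jf}$ be the number of packets of frame $f$ that arrive in block $j$. Give these packets the \emph{ranks} $1,\dots,c_{jf}$. The load observed up to block $j$ is
\[
\rho_j=\max\Bigl\{1,\ \max_{i\le j}\frac1D\sum_fc_{if}\Bigr\}.
\]
Each frame has an initial price $P_f^0=0$ and an independent uniform number $U_f\in[0,1]$. \prs\ is given as Algorithm~\ref{alg:ps}.

\begin{algorithm}
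\caption{\prs: slot $t$, after the arrivals}\label{alg:ps}
\begin{algorithmic}[1]
\If{$t$ is the last slot of block $j$}
\State let $\lambda_j$ be the least $\lambda\ge0$ such that
\Statex \qquad\qquad $\sum_f c_{jf}/(1+P_f^{j-1}+c_{jf}\lambda)\le D$
\State $P_f^j\gets P_f^{j-1}+c_{jf}\lambda_j$ for every $f$
\State $x_f^j\gets1/(1+P_f^j)+1/\rho_j$ for every $f$
\State admit the block-$j$ packets of every $f$ with $U_f\le\gamma x_f^j$
\EndIf
\State deliver an admitted pending packet of least rank, if any
\end{algorithmic}
\end{algorithm}

The prices are computed from all arrivals, including those of frames that have already failed. They are therefore independent of the random choices. The values $x_f^j\le2$ do not increase with $j$, and
\begin{equation}\label{eq:load}
\sum_fc_{jf}x_f^j\le2D\quad\text{for every }j .
\end{equation}
Write $P_f$, $x_f$ and $\rho$ for the final values, and note that $\rho\le b$. Let $n$ be the number of frames.

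\begin{lemma}\label{lem:round}
Every frame $f$ is successful with probability at least $\gamma x_f/2$.
\end{lemma}

\begin{IEEEproof}
Condition on $U_f\le\gamma x_f$, so that all packets of $f$ are admitted. Fix a block $j$ with $c=c_{jf}\ge1$. Let $Z$ be the number of admitted packets of other frames that have rank at most $c$ and arrive in one of the at most $M$ blocks $i$ with $|i-j|D\le d$.

Suppose that a block-$j$ packet of $f$ expires. It was admitted and pending for at least $d-D+2$ slots, and each of them delivered a packet of rank at most $c$. Such a packet was admitted at most $d$ slots after the end of block $j$, and arrived at most $d$ slots before that end. So it comes from a block $i$ with $|i-j|D\le d$. At most $k-1$ of these packets belong to $f$. Hence $Z\ge d+3-k-D\ge D$.

The variable $Z$ is independent of $U_f$. It is a sum of independent contributions, one per frame, each lying in $[0,Mc]$. By~\eqref{eq:load}, $\E Z\le2\gamma MD\le D/2$, and so $\operatorname{Var}Z\le Mc\,\E Z\le2\gamma M^2cD$. Chebyshev's inequality gives $\Pr[Z\ge D]\le8\gamma M^2c/D$. Summing over the blocks, the conditional probability that $f$ fails is at most $8\gamma M^2k/D\le8\gamma M^3=1/2$.
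\end{IEEEproof}

It remains to show that few frames of a feasible set become expensive. Put $K=1+2\ln\min\{k,\rho\}$.

\begin{lemma}\label{lem:price}
Let $O$ be feasible and $\theta>0$. The number $H$ of frames $f\in O$ with $P_f>2\theta$ is at most $MKn/\theta$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:fifo},
\begin{equation}\label{eq:optload}
\sum_{f\in O}c_{jf}\le D+d\le MD\quad\text{for every }j .
\end{equation}
We prove one bound on $H$ in terms of $\rho$ and one in terms of $k$.

\emph{The bound in terms of $\rho$.} Let $\Lambda=D\sum_j\lambda_j$. For $\lambda<\lambda_j$, the sum in the definition of $\lambda_j$ exceeds $D$. Integrating over $\lambda\in[0,\lambda_j]$ and summing over $j$ gives
\begin{equation}\label{eq:integral}
\Lambda\le\sum_f\int_0^{P_f}\frac{\mathrm dP}{1+P}=\sum_f\ln(1+P_f).
\end{equation}
Also $\sum_fP_f=\sum_j\lambda_j\sum_fc_{jf}\le\rho\Lambda$. By concavity, $y=\Lambda/n$ satisfies $y\le\ln(1+\rho y)$. If $y>0$, then $\rho\ge(e^y-1)/y\ge e^{y/2}$. So in all cases $\Lambda\le2n\ln\rho$. By~\eqref{eq:optload}, $2\theta H\le\sum_{f\in O}P_f\le M\Lambda$. Thus $H\le Mn\ln\rho/\theta$.

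\emph{The bound in terms of $k$.} Let $J=\{j:\lambda_j>\theta/k\}$ and $\mu_j=\min\{\lambda_j,\theta\}$. Blocks outside $J$ add at most $\theta$ to the price of any frame. So $P_f>2\theta$ implies $\sum_{j\in J}c_{jf}\lambda_j>\theta$, and hence $\sum_{j\in J}c_{jf}\mu_j\ge\theta$. For $j\in J$ we have $\lambda_j>0$, so the inequality defining $\lambda_j$ is an equality. Together with~\eqref{eq:optload}, this gives
\[
\theta H\le MD\sum_{j\in J}\mu_j
=M\sum_f\sum_{j\in J}\frac{c_{jf}\mu_j}{1+P_f^j}.
\]
Fix a frame whose inner sum is nonzero. Let $z_1,\dots,z_m$ be its nonzero numerators in order, and let $S_i=z_1+\dots+z_i$. The denominator under $z_i$ is at least $S_i$. Moreover $S_1\ge\theta/k$ and $S_m\le k\theta$. So the inner sum is at most
\[
\sum_{i=1}^m\frac{z_i}{S_i}\le1+\ln\frac{S_m}{S_1}\le1+2\ln k .
\]
Thus $H\le Mn(1+2\ln k)/\theta$.
\end{IEEEproof}

\begin{theorem}\label{thm:randub}
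Let $d\ge k\ge2$. On every input, the optimal goodput is at most $56M^{7/2}\sqrt{\rho K}$ times the expected goodput of the burst-agnostic algorithm \prs. In particular, its ratio at every $b\ge2$ is
\begin{itemize}
\item $O\bigl(\sqrt{b\log\min\{b,k\}}\bigr)$ if $d\ge(1+\varepsilon)k$ for a fixed $\varepsilon>0$;
\item $O\bigl(k^{7/2}\sqrt{b\log\min\{b,k\}}\bigr)$ for every $d\ge k$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $O$ be optimal, and apply Lemma~\ref{lem:price} with $\theta=2MKn/|O|\ge1$. At least half of the frames of $O$ then have $1/(1+P_f)\ge1/(3\theta)$. Hence
\[
\sum_fx_f\ge\frac{|O|^2}{12MKn}+\frac n\rho\ge\frac{|O|}{\sqrt{3MK\rho}},
\]
by the inequality of arithmetic and geometric means. By Lemma~\ref{lem:round}, the expected goodput is at least $\sum_fx_f/(32M^3)$. The claims follow from $32\sqrt3<56$, from $\rho\le b$, and from the bounds on $M$.
\end{IEEEproof}

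\section{Further Algorithmic Considerations}\label{sec:further}

In this section we assume $d\ge(1+\varepsilon)k$ for a fixed $\varepsilon>0$.

\subsection{Tuning to One Burst Size}

Theorem~\ref{thm:randlb} finds a bad burst size within a range. It cannot prescribe that burst size, because an algorithm tuned to one value of $b$ avoids the logarithm there.

To see this, put $m=\sqrt{Mb/2}$ and replace the function $1/(1+P)$ by $\max\{0,1-P\}/m$ in both places where Algorithm~\ref{alg:ps} uses it. Lemma~\ref{lem:round} is unaffected, and~\eqref{eq:integral} becomes $\Lambda\le n/(2m)$. On inputs with burst size at most $b$, \eqref{eq:optload} gives
\[
\sum_fx_f\ge\frac{|O|-M\Lambda}{m}+\frac nb\ge\frac{|O|}{m},
\]
so the ratio at $b$ is $O(\sqrt b)$. For $b\ge4$, Lemma~\ref{lem:randlb} with $L=1$ and $g=\lfloor\sqrt b\rfloor$ has only one ending, and so gives $\Omega(\sqrt b)$ even for tuned algorithms. The factor $\sqrt{\log\min\{b,k\}}$ is therefore the cost of not knowing the burst size.

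\subsection{Token-Bucket Traffic}

Suppose that any $\ell$ consecutive slots contain at most $b+r\ell$ arrivals, where $r\ge1$. Then $\rho\le r+b/D\le r+Mb/d$. By Theorem~\ref{thm:randub}, \prs\ is $O(\sqrt{(r+b/d)\log k})$-competitive without being told $r$ or $b$. For comparison, the deterministic lower bound of~\cite{MS} for $r=1$ and $b\ge2d$ is $\Omega((b/d)^{k-1})$.

\section{Conclusions and Future Work}

For uniform slack $d\ge k$ and burst size $b\ge3$, the best deterministic competitive ratio is $b^{k-1}$. When $d\ge(1+\varepsilon)k$, randomization lowers it to $O(\sqrt{b\log\min\{b,k\}})$, and no burst-agnostic algorithm improves on this by more than a constant factor for all $b$. Three questions remain open.
\begin{enumerate}
\item Is the deterministic ratio exactly $2^{k-1}$ when $b=2$? Our proof of Lemma~\ref{lem:run} needs $b\ge3$.
\item Does the randomized upper bound hold with an absolute constant when $d$ is very close to $k$?
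\item What are the optimal ratios when packets have different slacks?
\end{enumerate}

\end{document}
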